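\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\sdiff}{\mathbin{\triangle}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The Approximation Threshold of Conic Neighborhoods\\ in Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruggmann and Zenklusen showed that local search with an $\alpha$-conic neighborhood approximates monotone submodular maximization within a factor of $1/(\alpha+1)$, up to an arbitrarily small error. For the edges of a $0/1$-polytope, this factor is $1/2$. On matroids, a change of potential function raises $1/2$ to $1-1/e$. We ask whether the conic property alone allows for any such improvement.

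It does not. For every $\alpha>1$, beating $1/(\alpha+1)$ by a constant takes $2^{n^{\Omega(1)}}$ queries on a ground set of size $n$. This holds even if the constraint is down-closed, the neighborhood consists of swaps of constant size, the objective is a known partition matroid rank function, and linear functions can be optimized exactly. For the polyhedral neighborhood, we prove the matching bound of $1/2$ on polytopes in which every vertex except the optimum has polynomial degree. Both bounds extend to explicitly given instances unless $\mathsf{NP}=\mathsf{RP}$.

For non-monotone objectives, we obtain the stronger hardness factor $4\alpha/(2\alpha+1)^2$. It tends to $4/9$ as $\alpha\to1$, which is below what is achievable on matroids.
\end{abstract}

\section{Introduction}

We study constrained submodular function maximization, that is, the problem
\begin{equation*}
\max_{F\in\F} f(F)\enspace,\tag{$\mathsf{CSFM}$}
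\end{equation*}
where $\F$ is a family of feasible subsets of a ground set of size $n$, and $f$ is a non-negative submodular function. We write $\chi^A$ for the characteristic vector of a set $A$.

A \emph{neighborhood function} $N$ assigns to each $S\in\F$ a family $N(S)\subseteq\F$ containing $S$. Bruggmann and Zenklusen~\cite{BZ} call $N$ \emph{$\alpha$-conic}, for $\alpha\geq1$, if
\begin{equation}\label{eq:conic}
\chi^{T\setminus S}-\alpha\cdot\chi^{S\setminus T}\in\cone\big(\{\chi^A-\chi^S\mid A\in N(S)\}\big)\qquad\forall S,T\in\F\enspace.
\end{equation}
(This is their condition after subtracting $\chi^S$ and multiplying by $\alpha$.) They prove that for monotone $f$, moving $O(n\log(\alpha/\epsilon))$ times to a best neighbor yields a $1/(\alpha+1+\epsilon)$-approximation. Two neighborhoods are of particular interest. The \emph{polyhedral neighborhood} is given by the edges of $P_\F\coloneqq\conv(\{\chi^F\mid F\in\F\})$ and is always $1$-conic. The \emph{$p$-swap neighborhood} is
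\[
N_p(S)\coloneqq\{A\in\F\mid |A\sdiff S|\leq p\}\enspace.
\]
By~\cite{BZ}, it is $(k-1+O(k/p))$-conic for the intersection of $k\geq2$ matroids and for $k$-exchange systems.

The factor $1/(\alpha+1)$ comes from the simplest possible use of the neighborhood. Our question is whether it is a limit of that algorithm or a limit of the geometry: \emph{given an $\alpha$-conic neighborhood, can any algorithm do better?}

\subsection{Background}

In the main special cases, one can do better. For a matroid constraint, plain local search guarantees only $1/2$~\cite{FNW}. Continuous greedy achieves $1-1/e$~\cite{CCPV}, which is optimal~\cite{NW}. Filmus and Ward~\cite{FW} reach the same factor using only the edges of the matroid polytope, by running local search on an auxiliary potential.

For $k$ matroids and for $k$-exchange systems, the factor $1/k-\epsilon$ of Lee, Sviridenko, and Vondr\'ak~\cite{LSV} and of Feldman, Naor, Schwartz, and Ward~\cite{FNSW} is what the conic property gives. For large $k$, it was improved by Ward~\cite{Ward} for $k$-exchange systems, and by Feldman and Ward~\cite{FeldmanWard} for $k$ matroids; see also~\cite{ST}. It is therefore natural to hope for a general improvement.

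To our knowledge, the only lower bounds known for conic neighborhoods are inherited from such special cases. For $\alpha$ close to $1$, they give $1-1/e$. For large $\alpha$, the hardness of $k$-dimensional matching~\cite{LST} determines the order of magnitude, but not the constant. For the differently defined $k$-extendible systems, Feldman, Harshaw, and Karbasi~\cite{FHK} obtain the bound $1-e^{-1/k}$ by hiding the feasible family. They point out that their method also applies to the multilinear relaxation and thus cannot give more. Finally,~\cite{BZ} shows that a linear optimization oracle alone gives no constant factor. That construction, a random transversal planted in a partition, is the starting point of ours.

In the non-monotone case,~\cite{BZ} obtains the factor $\frac{\lfloor\alpha\rfloor}{(\lfloor\alpha\rfloor+1)(\alpha+1)}-\epsilon$ for down-closed families. For matroids, the hardness factor $0.478$ of Oveis Gharan and Vondr\'ak~\cite{OV} was recently lowered to about $0.471$~\cite{FK,AL}. On the positive side, Aggarwal and Du~\cite{AD} achieve $2\sqrt3-3\approx0.464$ over down-closed convex sets, and hence, by standard rounding, over matroids.

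\subsection{Main results and techniques}

Our main result is that the guarantee of~\cite{BZ} for monotone functions cannot be improved. We call an algorithm a $\rho$-approximation on an instance if the expected value of its output is at least $\rho$ times the optimum.

\begin{thm}\label{thm:main}
Let $\alpha\geq1$ and $\epsilon>0$. There is a constant $C$ such that, for infinitely many $n$, there are a partition matroid rank function $f$ on $n$ elements and a collection of down-closed families with the following properties.
\begin{enumerate}[\normalfont(i),itemsep=0em]
\item For each of the families and each integer $p$ with $C\leq p\leq\ln n$, the neighborhood $N_p$ is $(\alpha+C/p)$-conic.
\item No randomized algorithm that makes at most $2^{n^{1/3}}$ calls to a membership oracle and a linear optimization oracle is a $(\frac1{\alpha+1}+\epsilon)$-approximation on all of the families.
\end{enumerate}
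\end{thm}

In a down-closed family, $N_p(S)$ contains all single deletions, so~\eqref{eq:conic} remains valid when $\alpha$ is increased. Moreover, $N_p(S)$ can be listed with $(n+1)^p$ membership queries. Applying Theorem~\ref{thm:main} with a parameter slightly below $\alpha$ thus gives the following.

\begin{cor}\label{cor:threshold}
For every $\alpha>1$, the approximation threshold of monotone $\mathsf{CSFM}$ with an efficiently computable $\alpha$-conic neighborhood is exactly $1/(\alpha+1)$. The lower bound already holds for swap neighborhoods of constant size.
\end{cor}

For $\alpha=1$, the families in Theorem~\ref{thm:main} share two features with matchings and the intersection of two matroids: $p$-swaps are $(1+O(1/p))$-conic, and linear functions can be optimized exactly. Any algorithm that beats $1/2$ for these classes has to use something else. Note also that the linear optimization oracle allows for approximating the multilinear relaxation of our instances within $1-1/e-\epsilon$~\cite{CCPV}. The hardness is thus specific to the discrete problem.

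Our second result concerns the polyhedral neighborhood itself. A \emph{neighbor oracle} either reports that a given set is infeasible or lists its polyhedral neighbors. By~\cite{BZ}, $O(n\log(1/\epsilon))$ calls give a $(1/2-\epsilon)$-approximation from any feasible starting set.

\begin{thm}\label{thm:polyhedral}
Let $\epsilon>0$. There is a constant $c$ such that, for infinitely many $n$, there are a partition matroid rank function $f$ on $n$ elements and a collection of families $\F$ with the following properties.
\begin{enumerate}[\normalfont(i),itemsep=0em]
\item Each $\F$ has a unique optimum, and every other vertex of $P_\F$ has at most $n^c$ neighbors.
\item No randomized algorithm that makes at most $2^{\sqrt n}$ calls to a neighbor oracle and a linear optimization oracle is a $(\frac12+\epsilon)$-approximation on all of the families.
\end{enumerate}
\end{thm}

Neither bound depends on the use of oracles.

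\begin{thm}\label{thm:np}
Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm achieves the factors excluded in Theorems~\ref{thm:main} and~\ref{thm:polyhedral} on explicitly given instances with the respective property~{\normalfont(i)}. Here, an instance is a string from which a fixed polynomial-time procedure evaluates $f$, tests membership, and optimizes linear functions. In the setting of Theorem~\ref{thm:polyhedral}, the procedure also lists all neighbors of larger value of any given vertex.
\end{thm}

Finally, the non-monotone problem is strictly harder for every $\alpha>1$. For $\alpha$ close to $1$, it is also harder than on matroids.

\begin{thm}\label{thm:nonmonotone}
For every $\alpha>1$ and $\epsilon>0$, there is a constant $p$ such that a $\big(\frac{4\alpha}{(2\alpha+1)^2}+\epsilon\big)$-approximation for $\mathsf{CSFM}$, over down-closed families for which $N_p$ is $\alpha$-conic, requires $2^{\Omega(n)}$ value and membership queries.
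\end{thm}

To see where the factor $1/2$ comes from, partition the ground set into $2k$ large cells and let $f$ count the cells that a set meets. Call a set standard if it meets at most $k$ cells, and let $O$ contain one element from each cell. Take a set $S$ that meets exactly $k$ cells and avoids $O$. In each of these $k$ cells, the element of $O$ can be added for free. In each of the other $k$ cells, it can be added if one cell of $S$ is emptied. These $2k$ moves lead to standard sets and can be chosen to sum to $\chi^O-\chi^S$. Hence, $O$ already lies in the cone at $S$. Declaring $O$ feasible doubles the optimum without changing the neighborhood of $S$.

This observation essentially proves Theorem~\ref{thm:polyhedral}. Theorem~\ref{thm:main} needs more, because~\eqref{eq:conic} must hold with small moves for \emph{all} pairs of feasible sets. This includes the sets between the standard ones and $O$, which no algorithm will ever see. We therefore define feasibility through a budget, and we grant a discount to the parts of a set that lie within $O$. The discount is zero for sets with a small overlap with $O$, and it grows with the logarithm of the overlap. Two sets with comparable overlaps then face almost the same prices. If the overlap of $T$ is much larger than that of $S$, then most of the discounted part of $T$ is new to $S$, and the free moves above reach it without any discount.

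\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects conventions and a rounding lemma. Section~\ref{sec:geometry} constructs the hard families and proves that their swap neighborhoods are conic. Section~\ref{sec:hardness} derives the four theorems.

\section{Preliminaries}\label{sec:prelim}

We write $x^+\coloneqq\max\{x,0\}$. An infeasible output counts as having value zero. The linear optimization oracle returns a maximizer of $w(F)$ over $F\in\F$ and breaks ties lexicographically. This amounts to a small perturbation of $w$, so we assume that distinct sets have distinct weights.

All query lower bounds use the following standard argument. We compare a random instance with a fixed reference instance. Suppose that each fixed query has the same answer in both, except with probability $\pi$. Fix the random bits of an algorithm and run it on the reference instance, treating its output as one more query. If there are $Q$ queries in total, then the run on the random instance is identical, except with probability $Q\pi$.

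To combine moves in different parts of the ground set, we use a standard consequence of the sparsity of basic solutions.

\begin{lem}\label{lem:rounding}
For $g\in[\ell]$, let $y_g$ be a probability distribution on a finite set $\Sigma_g$. Let $\psi_g^1,\psi_g^2\colon\Sigma_g\to\mathbb R$ be functions, each of which takes its values in an interval of length $H$. Then there is a random tuple $(Z_1,\dots,Z_\ell)$ such that each $Z_g$ has distribution $y_g$ and, with probability one,
\[
\sum_{g}\psi_g^i(Z_g)\leq\sum_g\E_{y_g}[\psi_g^i]+2H\qquad\text{for }i=1,2\enspace.
\]
\end{lem}
\begin{proof}
Consider the polytope of all tuples of distributions $(y'_g)_g$ with $\sum_g\E_{y'_g}[\psi^i_g]=\sum_g\E_{y_g}[\psi^i_g]$ for $i=1,2$. It is defined by non-negativity and $\ell+2$ equations, so each vertex has at most $\ell+2$ non-zero entries. At a vertex, all but at most two of the distributions are therefore point masses. Write $(y_g)_g$ as a convex combination of vertices, pick a vertex accordingly, and sample from its distributions. Only two terms of each sum can deviate from their means, each by at most $H$.
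\end{proof}

\section{Planting an optimum in a conic family}\label{sec:geometry}

\subsection{A family of bad instances}\label{sec:instances}

Fix $\alpha\geq1$, $q\in\{\frac12,1\}$, and rational numbers $\eta\in(0,1]$ and $\kappa$ with $\frac q{q+\alpha}<\kappa<1$. The value $q=\frac12$ is needed only for Theorem~\ref{thm:nonmonotone}. Since $q(1-\kappa)<\alpha\kappa$, we can fix $\delta\in(0,\kappa)$ and an integer $R\geq2$ with
\begin{equation}\label{eq:params}
q(1-\kappa)+2\delta\leq\Big(\alpha-\frac1R\Big)(\kappa-\delta)\enspace.
\end{equation}
This remains true if $R$ is increased. Let $\ell,m,M$ be positive integers such that $k\coloneqq\kappa m$ and $qm$ are integers.

The ground set $E$ is partitioned into $\ell$ \emph{blocks} $E_1,\dots,E_\ell$, and each block into $m$ \emph{cells} of size $M$. For $S\subseteq E$, we write $S_g\coloneqq S\cap E_g$, and $r(S)$ for the number of cells that $S$ meets. Thus, $r$ is the rank function of a partition matroid. A set is \emph{thin} if it has at most $R$ elements in each cell.

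In each block, $qm$ cells are \emph{marked}. The \emph{planted set} $O$ consists of one element from each marked cell. Let $r^*(S)$ be the number of marked cells that $S$ meets. For a subset $X$ of a block, we define its \emph{excess} and its \emph{overlap} by
\[
u(X)\coloneqq(r(X)-k)^+\enspace,\qquad h(X)\coloneqq|X\cap O|+\big(q\cdot r(X)-r^*(X)-\delta m\big)^+\enspace.
\]
For $q=1$, the overlap is simply $|X\cap O|$. We call $X$ \emph{cold} if $h(X)\leq\delta m$. For $S\subseteq E$, let
\[
u(S)\coloneqq\sum_gu(S_g)\enspace,\qquad h(S)\coloneqq\sum_gh(S_g)\enspace,\qquad a(S)\coloneqq\sum_{g\colon S_g\subseteq O}u(S_g)\enspace.
\]
Then $a(S)\leq|S\cap O|\leq h(S)$, and adding an element to $S$ changes $h(S)$ by at most $2$.

Given positive integers $J$ and $L$, we define the \emph{discount} of a set $S$ as $\theta_S\coloneqq\theta(h(S))$, where
\[
\theta(x)\coloneqq\min\bigg\{1,\ \frac1L\int_J^{\max\{x,J\}}\frac{dz}{\lceil z\rceil}\bigg\}\enspace.
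\]
The function $\theta$ is non-decreasing and vanishes on $[0,J]$. It equals $1$ for $x\geq2e^LJ$, because the integral is at least $\ln\frac{x+1}{J+1}$. Bounding the integrand by $1/z$ shows that, for all $A,S\subseteq E$,
\begin{equation}\label{eq:slow}
|\theta_A-\theta_S|\cdot\max\big\{J,\min\{h(A),h(S)\}\big\}\leq\frac2L\cdot|A\sdiff S|\enspace.
\end{equation}

The \emph{cost} of $S$ is
\[
\Phi(S)\coloneqq\eta|S|+u(S)-\theta_S\cdot(a(S)-J)\enspace.
\]
With the budget $B\coloneqq2\eta m\ell$, the \emph{planted family} and the \emph{reference family} are
\[
\F_O\coloneqq\{S\text{ thin}\mid\Phi(S)\leq B\}\enspace,\qquad\F_0\coloneqq\{S\text{ thin}\mid\eta|S|+u(S)\leq B\}\enspace.
\]
The family $\F_0$ does not depend on $O$. The following three facts are what we need to hide $O$.

\begin{lem}\label{lem:facts}
\begin{enumerate}[\normalfont(i),itemsep=0em]
\item If $h(S)\leq J$, then $S\in\F_O$ if and only if $S\in\F_0$.
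\item Every $S\in\F_0$ satisfies $r(S)\leq(\kappa+2\eta)\cdot m\ell$.
\item If $4e^LJ\leq\eta m\ell$, then $O\in\F_O$.
\end{enumerate}
\end{lem}
\begin{proof}
In (i), we have $\theta_S=0$. For (ii), note that $r(S)\leq k\ell+u(S)\leq k\ell+B$. In (iii), we have $h(O)\geq qm\ell\geq2e^LJ$, so $\theta_O=1$. Since $a(O)=u(O)$, we get $\Phi(O)=\eta qm\ell+J\leq B$.
\end{proof}

\subsection{Geometric results}

Let
\[
H\coloneqq(\alpha+2)Rm\enspace,\qquad C_1\coloneqq\frac{16}\eta\Big(\frac1\delta+\alpha+1\Big)\enspace,\qquad C_2\coloneqq\frac{16H^2}\eta\enspace.
\]
Neither $C_1$ nor $C_2$ depends on $\ell$, $M$, or $J$, and $C_1$ does not depend on $m$ either. The goal of this section is the following statement.

\begin{thm}\label{thm:conic}
Let $\zeta\in(0,1]$, $L\geq C_1/\zeta$, and $p\geq C_2/\zeta$. Then $\F_O$ is down-closed, and $N_p$ is $(\alpha+\zeta)$-conic for $\F_O$.
\end{thm}

The proof uses only that $\theta$ is non-decreasing, takes values in $[0,1]$, and satisfies~\eqref{eq:slow}. It thus also applies to $\theta\equiv0$, that is, to $\F_0$.

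We begin within a single block. The next lemma formalizes the free moves from the introduction.

\begin{lem}\label{lem:exchange}
Let $X\subseteq E_g$ be thin and cold, and let $Y\subseteq O_g$. There are weights $\lambda_Z\geq0$ on thin sets $Z$ with $X\cap Y\subseteq Z\subseteq X\cup Y$ and $u(Z)\leq u(X)$ such that
\[
\sum_Z\lambda_Z(\chi^Z-\chi^X)=\chi^{Y\setminus X}-\alpha\cdot\chi^{X\setminus Y}\qquad\text{and}\qquad\sum_Z\lambda_Z\big(u(Z)-u(X)\big)\leq-u(X)\enspace.
\]
\end{lem}
\begin{proof}
Let $j\coloneqq r(X)$. Call a cell \emph{free} if it meets $X$ but not $X\cap O$. Because $X$ is cold, there are at least $j-\delta m$ free cells, and $r^*(X)\geq qj-2\delta m$. We use three kinds of moves.
\begin{enumerate}[(a),itemsep=0em]
\item Let $o\in Y\setminus X$, and suppose that $j<k$ or that $X$ meets the cell of $o$. If $X$ has fewer than $R$ elements in that cell, put weight $1$ on $X\cup\{o\}$. Otherwise, put weight $1/R$ on $(X\setminus\{e\})\cup\{o\}$ for each of these $R$ elements $e$. None of them lies in $O$.
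\item For each remaining $o\in Y\setminus X$, spread weight $1$ uniformly over the sets obtained from $X\cup\{o\}$ by emptying one free cell. This case occurs only if $j\geq k$.
\item If $j>k$, spread weight $j-k$ uniformly over the sets obtained from $X$ by emptying one free cell.
\end{enumerate}
Moves (a) and (b) leave the excess unchanged, and moves (c) lower it by one. The weighted change in excess is therefore $-u(X)$. Each element of $Y\setminus X$ is added with total weight $1$, and no element of $O$ is deleted.

If $j<k$, each element of $X$ is deleted with weight at most $1/R\leq\alpha$. If $j\geq k$, at most $qm-r^*(X)\leq q(m-j)+2\delta m$ elements fall under (b). Each element of $X$ is then deleted with weight at most
\[
\frac1R+\frac{q(m-j)+2\delta m+j-k}{j-\delta m}\leq\alpha\enspace.
\]
For $j=k$, this inequality is~\eqref{eq:params}. It persists for larger $j$ because the numerator grows at the rate $1-q\leq\alpha-1/R$. Finally, we add single deletions until every element of $X\setminus Y$ is deleted with weight exactly $\alpha$. These do not increase the excess.
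\end{proof}

Next, we freeze the discount. For $t\in[0,1]$ and a subset $X$ of a block, let $c_t(X)\coloneqq(1-t)\cdot u(X)$ if $X\subseteq O$, and $c_t(X)\coloneqq u(X)$ otherwise. Define
\[
\Phi_t(A)\coloneqq\eta|A|+\sum_gc_t(A_g)+tJ=\eta|A|+u(A)-t\cdot(a(A)-J)\enspace,
\]
so that $\Phi(S)=\Phi_{\theta_S}(S)$. The function $c_t$ is monotone and at most $u$. It equals $u$ on cold sets, because a cold subset of $O$ meets at most $\delta m<k$ cells.

\begin{lem}\label{lem:frozen}
For all $A,S\subseteq E$, we have $\Phi(A)\leq\Phi_{\theta_S}(A)+\frac2L|A\sdiff S|$. If $L\geq4/\eta$ and $A\subseteq S$, then $\Phi(A)\leq\Phi(S)-\frac\eta2|S\setminus A|$.
\end{lem}
\begin{proof}
We have $\Phi(A)-\Phi_{\theta_S}(A)=(\theta_S-\theta_A)(a(A)-J)$. This is at most $(\theta_S-\theta_A)\cdot h(A)$ if $h(A)\leq h(S)$, and at most $(\theta_A-\theta_S)\cdot J$ otherwise. In both cases,~\eqref{eq:slow} gives the first statement. The second one follows because $\Phi_{\theta_S}(A)\leq\Phi(S)-\eta|S\setminus A|$ by monotonicity of $c_{\theta_S}$.
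\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conic}]
Since $L\geq C_1\geq4/\eta$, Lemma~\ref{lem:frozen} shows that $\F_O$ is down-closed. Fix $S,T\in\F_O$, and let $I\coloneqq S\cap T$ and $D\coloneqq|S\sdiff T|$. We have to express
\[
d\coloneqq\chi^{T\setminus S}-(\alpha+\zeta)\cdot\chi^{S\setminus T}=(\chi^T-\chi^S)+(\alpha+\zeta-1)(\chi^I-\chi^S)
\]
as a conic combination of moves to sets in $N_p(S)$. If $D\leq p$, the right-hand side is such a combination. Hence, assume $D>p$, and set
\[
t\coloneqq\theta_S\enspace,\qquad s\coloneqq B-\Phi(S)\geq0\enspace,\qquad v\coloneqq\Phi_t(S)-\Phi_t(I)\geq\eta|S\setminus T|\enspace.
\]

\emph{Step 1: two estimates.} We first show that deleting $S\setminus T$ frees a cost proportional to $D$, unless $S$ has spare budget:
\begin{equation}\label{eq:refund}
v\geq\frac{\eta D}4-\frac s2\enspace.
\end{equation}
Since $a(I)\leq|I\cap O|\leq\min\{h(I),h(S)\}$, inequality~\eqref{eq:slow} gives
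\[
|\Phi(I)-\Phi_t(I)|=|t-\theta_I|\cdot|a(I)-J|\leq\tfrac2L|S\setminus T|\leq\tfrac\eta2|S\setminus T|\enspace.
\]
Applying Lemma~\ref{lem:frozen} to $I\subseteq T$, we get
\[
\tfrac\eta2|T\setminus S|\leq\Phi(T)-\Phi(I)\leq B-\Phi_t(I)+\tfrac\eta2|S\setminus T|=s+v+\tfrac\eta2|S\setminus T|\enspace.
\]
Thus $\frac\eta2D\leq s+v+\eta|S\setminus T|\leq s+2v$, which is~\eqref{eq:refund}.

Now let $\mathcal C$ be the set of all $g$ such that $S_g$ is cold and $T_g\subseteq O$, and let $b\coloneqq\sum_{g\in\mathcal C}u(T_g)$. The second estimate is
\begin{equation}\label{eq:discount}
\Phi_t(T)-(1-t)\cdot b\leq\Phi(T)+\frac{2D}{\delta L}\enspace.
\end{equation}
To prove it, note that
\[
\Phi_t(T)-(1-t)\cdot b-\Phi(T)=(\theta_T-t)(a(T)-J)-(1-t)\cdot b\enspace.
\]
If $\theta_T\leq t$, this is at most $(t-\theta_T)\cdot J\leq2D/L$ by~\eqref{eq:slow}. If $\theta_T>t$, it is at most $(\theta_T-t)(a(T)-b)$. Only blocks in which $S$ is not cold contribute to $a(T)-b$. There are at most $h(S)/(\delta m)$ of them, so $a(T)-b\leq h(S)/\delta$. As $h(S)<h(T)$ in this case,~\eqref{eq:slow} yields~\eqref{eq:discount}.

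\emph{Step 2: moves within blocks.} We define weights $\lambda_{g,Z}$ on thin sets $Z$ with $I_g\subseteq Z\subseteq S_g\cup T_g$.

For $g\in\mathcal C$, we start with the weights of Lemma~\ref{lem:exchange} for $X=S_g$ and $Y=T_g$. Since $c_t\leq u$ and $c_t(S_g)=u(S_g)$, the weighted change in $c_t$ is at most
\[
-c_t(S_g)=c_t(T_g)-c_t(S_g)-(1-t)\cdot u(T_g)\enspace.
\]
For $g\notin\mathcal C$, we start with weight $1$ on $T_g$ and weight $\alpha-1$ on $I_g$. The weighted change in $c_t$ is then at most $c_t(T_g)-c_t(S_g)$. Over all blocks, these moves change the cardinality by $|T\setminus S|-\alpha|S\setminus T|\leq|T|-|S|$. Their weighted change in $\Phi_t$ is thus at most $\Phi_t(T)-\Phi_t(S)-(1-t)b$.

In every block, we now put an additional weight $\zeta$ on $I_g$. This contributes a change of $-\zeta v$ in $\Phi_t$. We discard any weight on $S_g$ itself. The resulting weights satisfy $\sum_{g,Z}\lambda_{g,Z}(\chi^Z-\chi^{S_g})=d$. No element is added by one move and deleted by another, so
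\begin{equation}\label{eq:length}
\sum_Z\lambda_{g,Z}\leq\sum_Z\lambda_{g,Z}|Z\sdiff S_g|=|T_g\setminus S_g|+(\alpha+\zeta)|S_g\setminus T_g|\leq H\qquad\forall g\in[\ell]\enspace.
\end{equation}
In particular, $\sum_{g,Z}\lambda_{g,Z}|Z\sdiff S_g|\leq(\alpha+1)D$.

For thin $Z\subseteq E_g$, define
\[
\psi_g(Z)\coloneqq\eta(|Z|-|S_g|)+c_t(Z)-c_t(S_g)+\frac2L|Z\sdiff S_g|\enspace.
\]
By Lemma~\ref{lem:frozen}, every thin set $A$ satisfies $\Phi(A)\leq\Phi(S)+\sum_g\psi_g(A_g)$. Hence, $A$ is feasible whenever $\sum_g\psi_g(A_g)\leq s$. Using~\eqref{eq:refund},~\eqref{eq:discount}, and $\Phi(T)-\Phi(S)\leq s$, we obtain
\begin{align}
\sum_{g,Z}\lambda_{g,Z}\psi_g(Z)&\leq\Phi_t(T)-\Phi_t(S)-(1-t)b-\zeta v+\frac{2(\alpha+1)D}L\notag\\
&\leq2s-\frac{\zeta\eta D}4+\frac{2D}L\Big(\frac1\delta+\alpha+1\Big)\leq2s-\frac{\zeta\eta D}8\enspace,\label{eq:drift}
\end{align}
where the last inequality follows from $L\geq C_1/\zeta$.

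\emph{Step 3: combining the moves.} Let $\mu\coloneqq p/(HD)<1/H$. By~\eqref{eq:length}, there is a distribution $y_g$ that gives probability $\mu\lambda_{g,Z}$ to each $Z\neq S_g$ and the remaining probability to $S_g$. Since $\psi_g(S_g)=0$ and $2\mu\leq1$, inequality~\eqref{eq:drift} and $p\geq C_2/\zeta$ imply
\[
\sum_g\E_{y_g}[\psi_g]\leq s-\frac{\zeta\eta p}{8H}\leq s-2H\enspace.
\]
Moreover,
\[
\sum_g\E_{Z\sim y_g}\big[|Z\sdiff S_g|\big]\leq\frac{(\alpha+1)p}H\leq\frac p2\leq p-2H\enspace.
\]
On thin subsets of $E_g$, both $\psi_g(Z)$ and $|Z\sdiff S_g|$ vary within intervals of length $3Rm\leq H$. Lemma~\ref{lem:rounding} thus gives a random thin set $A$ with $A_g\sim y_g$ that always satisfies $\sum_g\psi_g(A_g)\leq s$ and $|A\sdiff S|\leq p$. Hence, $A\in N_p(S)$ with probability one, and $\E[\chi^A-\chi^S]=\mu d$. This is the required conic combination.
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

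Until Section~\ref{sec:nonmonotone}, we use $q=1$ and $f=r$, and we choose $O$ by picking one element from each cell uniformly and independently. Then $h(S)=|S\cap O|$, and $f(O)=m\ell$ is the largest value of $f$. We let $M$ be a prime with $Rm\ell\leq M\leq2Rm\ell$. A fixed thin set $W$ then has at most $M$ elements, so for every positive integer $j$,
\begin{equation}\label{eq:tail}
\Pr\big[|W\cap O|\geq j\big]\leq\binom{|W|}j\cdot M^{-j}\leq\frac1{j!}\enspace.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Choose $\kappa\leq\frac1{\alpha+1}+\frac\epsilon2$ and $\eta\leq\epsilon/8$. Fix $\delta$ and $m$, and take $R\geq m$. For a large integer $\nu$, set
\[
\ell\coloneqq\nu^3\enspace,\qquad J\coloneqq m\nu^2\enspace,\qquad L\coloneqq\lfloor\tfrac12\ln\nu\rfloor\enspace.
\]
Then $n=m\ell M=\Theta(\nu^6)$. For large $\nu$, we have $L\geq\frac1{13}\ln n$ and $4e^LJ\leq\eta m\ell$, so $O\in\F_O$.

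Call a thin set $W$ \emph{revealing} if $|W\cap O|\geq\nu^2$. By Lemma~\ref{lem:facts}, $\F_O$ and $\F_0$ agree on every set that is not revealing. A similar statement holds for linear optimization. For $w\in\mathbb R^E$, let $F_w$ be the maximizer of $w$ over $\F_0$, and let $W_w$ consist of the $R$ heaviest elements of each cell. Both sets are thin and independent of $O$.

\begin{lem}\label{lem:linear}
If neither $F_w$ nor $W_w$ is revealing, then $F_w$ is the maximizer of $w$ over $\F_O$.
\end{lem}

We first use the lemma to prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C\coloneqq\max\{13C_1,C_2\}$. For $C\leq p\leq\ln n$, the value $\zeta\coloneqq C/p$ satisfies the assumptions of Theorem~\ref{thm:conic}. This proves (i).

By~\eqref{eq:tail} and Lemma~\ref{lem:linear}, a fixed query of either type has the same answer for $\F_O$ and $\F_0$, except with probability $2/(\nu^2)!$. Since $n^{1/3}=O(\nu^2)$, we have $2^{n^{1/3}}/(\nu^2)!=o(1)$. With probability $1-o(1)$, the output on $\F_O$ is thus infeasible or lies in $\F_0$. By Lemma~\ref{lem:facts}, its expected value is at most
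\[
\big(\kappa+2\eta+o(1)\big)\cdot m\ell<\Big(\frac1{\alpha+1}+\epsilon\Big)\cdot f(O)\enspace.
\]
Hence, this bound holds for some fixed $O$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
As $F_w$ is not revealing, it lies in $\F_O$. It thus suffices to find, for each $S\in\F_O$, a set $S'\in\F_0$ with $w(S')\geq w(S)$.

Consider a block with $\emptyset\neq S_g\subseteq O$ and $S_g\cap W_w=\emptyset$, and let $e$ be the heaviest element of $S_g$. We replace $S_g$ by $|S_g|\leq m\leq R$ elements of $W_w$ from the cell of $e$. Each of them is heavier than $e$, and the new set has excess zero. Let $S'$ be the result of doing this in all such blocks. Then $S'$ is thin, $|S'|=|S|$, and $w(S')\geq w(S)$.

Fewer than $\nu^2$ blocks with $\emptyset\neq S_g\subseteq O$ were left unchanged, and their total excess is at most $m\nu^2=J$. Therefore,
\[
u(S')\leq u(S)-(a(S)-J)^+\leq u(S)-\theta_S\cdot(a(S)-J)\enspace.
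\]
This gives $\eta|S'|+u(S')\leq\Phi(S)\leq B$, so $S'\in\F_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polyhedral}}\label{sec:polyhedral}

We take $\alpha=1$ and $\kappa\leq\frac12+\frac\epsilon2$, and fix $\delta$ and $R$ as in~\eqref{eq:params}. This time, we use a single block and let $m$ grow, so that $n=\Theta(m^2)$. Define
\[
\mathcal S\coloneqq\{S\text{ thin}\mid r(S)\leq k\}\enspace,\qquad\mathcal S_O\coloneqq\mathcal S\cup\{O\}\enspace.
\]
The unique optimum of $\mathcal S_O$ is $O$, and every other set has value at most $\kappa\cdot f(O)$.

For $S\in\mathcal S$, let $K_S$ be the cone generated by the vectors $\chi^T-\chi^S$ with $T\in\mathcal S$. We claim that those with $|T\sdiff S|\leq2R$ already generate it. Given $T\in\mathcal S$, pair the cells met only by $T$ with the cells met only by $S$, as far as possible. For each pair, and for each unpaired cell, change $S$ to $T$ on these cells only. Each such change alters at most $2R$ elements. It increases $r$ only for an unpaired cell met only by $T$, and such a cell exists only if $r(S)<r(T)\leq k$. All changes thus lead to sets in $\mathcal S$, and they sum to $\chi^T-\chi^S$. This proves the claim.

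The polyhedral neighbors of $S$ in $\mathcal S_O$ correspond to the extreme rays of the cone generated by $K_S$ and $\chi^O-\chi^S$. A ray starting at a $0/1$-point contains at most one further $0/1$-point. Hence, each neighbor of $S$ equals $O$ or differs from $S$ in at most $2R$ elements. This proves (i).

Now suppose that $S\in\mathcal S$ satisfies $|S\cap O|\leq\delta m$. Then $S$ is cold and $u(S)=0$. Lemma~\ref{lem:exchange} with $X=S$ and $Y=O$ uses only sets in $\mathcal S$, so it shows that $\chi^O-\chi^S\in K_S$. Consequently, $S$ has the same neighbors in $\mathcal S_O$ as in $\mathcal S$. Likewise, if $S$ maximizes a linear function over $\mathcal S$, then it also does so over $\mathcal S_O$.

A fixed set outside $\mathcal S$ is feasible in $\mathcal S_O$ only if it equals $O$. By~\eqref{eq:tail}, any fixed query thus has the same answer for $\mathcal S$ and $\mathcal S_O$, except with probability $1/\lfloor\delta m\rfloor!$. Since $2^{\sqrt n}/\lfloor\delta m\rfloor!=o(1)$, the algorithm returns $O$ with probability $o(1)$. This proves (ii).\qed

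\subsection{Proof of Theorem~\ref{thm:np}}

We follow Dobzinski and Vondr\'ak~\cite{DV}, who replace a hidden random set by a list-decodable encoding of a satisfying assignment. We use two known results.
\begin{itemize}[itemsep=0em]
\item Suppose that a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$~\cite{VV}.
\item Given $n'$ distinct points of $\mathbb F_M^2$ and integers $d\geq1$ and $j>\sqrt{dn'}$, one can list all polynomials of degree at most $d$ that pass through at least $j$ of the points, in time polynomial in $n'$ and $M$~\cite{GS}.
\end{itemize}

Let $\varphi$ be a formula with $d$ variables and at most one satisfying assignment. We label the $m\ell\leq M$ cells by distinct elements of $\mathbb F_M$ and identify the cell labeled $x$ with $\{x\}\times\mathbb F_M$. For $z\in\{0,1\}^d$, let $O_z$ be the graph of the polynomial $\sum_iz_ix^{i-1}$ on the labels. To \emph{decode} a thin set means to run the list-decoding algorithm on it and to test each resulting $z$ on $\varphi$.

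For Theorem~\ref{thm:main}, use the parameters of Section~\ref{sec:main} with $\nu>Rmd$ and $\nu=O(d)$. The formula $\varphi$ describes the family $\F_{O_z}$ if $z$ satisfies $\varphi$, and $\F_0$ if $\varphi$ is unsatisfiable. A thin set has at most $Rm\nu^3$ elements, and $\nu^2>\sqrt{d\cdot Rm\nu^3}$. Hence, decoding any revealing set yields $z$.

To test membership of a thin set, we decode it. If we find $z$, we evaluate the rational number $\Phi(S)$, and otherwise we answer as for $\F_0$. To maximize $w$, we compute $F_w$ and $W_w$ and decode both. If we find $z$, we optimize over $\F_{O_z}$, and otherwise we return $F_w$. This is correct by Lemma~\ref{lem:linear}. Both optimization problems are solved by dynamic programming over the blocks. Indeed, each block has polynomially many thin subsets, and feasibility depends only on the four sums $|S|$, $u(S)$, $a(S)$, and $|S\cap O_z|$.

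If $\varphi$ is satisfiable, a $(\frac1{\alpha+1}+\epsilon)$-approximation returns a set in $\F_{O_z}\setminus\F_0$ with probability at least $\epsilon/4$. Such a set is revealing, so decoding it yields $z$.

For Theorem~\ref{thm:polyhedral}, use Section~\ref{sec:polyhedral} with $m>Rd/\delta^2$ and $m=O(d)$, and let $\varphi$ describe $\mathcal S_{O_z}$ or $\mathcal S$. Decoding now yields $z$ from any thin set with more than $\delta m$ elements of $O_z$. To answer a membership or neighbor query, we decode the queried set. To answer a linear optimization query, we decode the maximizer over $\mathcal S$, which is found greedily. If decoding fails, the answer for $\mathcal S$ is correct. Otherwise, we know $O_z$. The neighbors of a vertex other than $O_z$ are found among polynomially many candidates by linear programming, and $O_z$ has no neighbor of larger value. Finally, a $(\frac12+\epsilon)$-approximation returns $O_z$ with probability at least $\epsilon/2$.\qed

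\subsection{Proof of Theorem~\ref{thm:nonmonotone}}\label{sec:nonmonotone}

We combine our families with a hidden directed cut, in the manner of Oveis Gharan and Vondr\'ak~\cite{OV}, and we use the smoothing technique of Vondr\'ak~\cite{Vondrak}. A hidden cut is also used in~\cite{Streaming} to turn a monotone streaming threshold $\rho$ into the non-monotone threshold $4\rho(1-\rho)/(2-\rho)^2$. Our bound is this expression at $\rho=1/(\alpha+1)$.

By continuity of the bound, it suffices to do the following for arbitrary $\alpha\geq1$ and $\zeta\in(0,1]$. We construct families for which $N_p$ is $(\alpha+\zeta)$-conic and on which the factor $\frac{4\alpha}{(2\alpha+1)^2}+\epsilon$ cannot be achieved.

\paragraph{The constraint.}
Let $q=\frac12$. Choose $\kappa$ close to $\frac q{q+\alpha}=\frac1{2\alpha+1}$ and $\eta$ close to zero, and fix $\delta$ and $R$. Let $L\coloneqq\lceil C_1/\zeta\rceil$ and $\gamma\coloneqq\eta/(4e^L)$. As these do not depend on $m$, we can choose constants $m$ and $M$ with
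\[
R/M+e^{-2\delta^2m}\leq\gamma/2\enspace.
\]
Set $p\coloneqq\lceil C_2/\zeta\rceil$ and $J\coloneqq\lfloor\gamma m\ell\rfloor$, and let $\ell$ grow. Then $O\in\F_O$ by Lemma~\ref{lem:facts}.

Independently in each block, we mark a uniformly random half of the cells and pick a uniformly random element of each marked cell. For a fixed thin set $S$, we have $\E[|S_g\cap O|]\leq Rm/M$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, $r^*(S_g)<r(S_g)/2-\delta m$ has probability at most $e^{-2\delta^2m}$. Hence, $\E[h(S_g)]\leq\gamma m/2$. The variables $h(S_g)\in[0,2m]$ are independent, so $h(S)\leq J$ with probability $1-e^{-\Omega(\ell)}$.

We add to the ground set a set $V$ of $\ell$ pairs of unconstrained elements, so that $n=\Theta(\ell)$. The feasible sets are all $S\cup U$ with $S\in\F_O$ and $U\subseteq V$. Elements of $V$ can be added and deleted one at a time, so $N_p$ remains $(\alpha+\zeta)$-conic. Splitting each pair independently at random gives a partition $V=V_1\cup V_2$.

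\paragraph{The objective.}
For a set $S\cup U$, let $x_i\coloneqq|U\cap V_i|/\ell$. Let $y_1$ and $y_2$ be the fractions of the unmarked and of the marked cells that $S$ meets. Write $\bar x$ and $\bar y$ for the averages of these two pairs of numbers, and set $d_x\coloneqq x_1-x_2$ and $d_y\coloneqq y_1-y_2$. With $\beta\coloneqq1/(2\alpha-1)\leq1$, define on $[0,1]^4$
\begin{align*}
G_1&\coloneqq y_1(1-x_1)+y_2(1-x_2)+\beta\cdot\big(x_1(1-x_2)+x_2(1-x_1)\big)\enspace,\\
G_0&\coloneqq2(1-\bar x)(\bar y+\beta\bar x)\enspace.
\end{align*}
Both functions are non-negative and non-decreasing in $y_1$ and $y_2$, and all their second partial derivatives are non-positive. Moreover, $G_1-G_0=\frac12(\beta d_x^2-d_xd_y)$.

Let $\Delta\coloneqq d_x^2+d_y^2$, and fix a small $\xi>0$. Choose a smooth function $\omega\colon\mathbb R_{\geq0}\to[0,1]$ that vanishes on some interval $[0,\Delta_0]$ with $\Delta_0>0$, equals $1$ on $[1,\infty)$, and satisfies $|z\omega'(z)|\leq\xi$ and $|z^2\omega''(z)|\leq\xi$. A fixed smooth step function applied to $(\ln z)/K$, for large $K$, has these properties. Let
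\[
G\coloneqq(1-\omega(\Delta))\cdot G_0+\omega(\Delta)\cdot G_1\enspace.
\]
We have $|G_1-G_0|\leq\Delta$. The first partial derivatives of $G_1-G_0$ and of $\Delta$ are $O(\sqrt\Delta)$, and the second ones are $O(1)$. Therefore, in each first or second partial derivative of $G$, the terms containing $\omega'$ or $\omega''$ sum to at most $c_0\xi$ in absolute value, for an absolute constant $c_0$.

Let $\sigma\coloneqq x_1+x_2+y_1+y_2$ and $\Gamma\coloneqq c_0\xi\cdot\sigma(9-\sigma)\in[0,20c_0\xi]$. The first partial derivatives of $\Gamma$ are at least $c_0\xi$, and the second ones equal $-2c_0\xi$. Thus, $G+\Gamma$ is non-negative, is non-decreasing in $y_1$ and $y_2$, and has non-positive second partial derivatives.

We define $f(S\cup U)\coloneqq(G+\Gamma)(x_1,x_2,y_1,y_2)$. The marginal value of an element of $V$ does not increase as the set grows. The marginal value of an element of $E$ is non-negative and non-increasing while its cell is not met, and zero afterwards. Hence, $f$ is submodular. The feasible set $O\cup V_1$ corresponds to the point $(1,0,0,1)$, so the optimum is at least $1+\beta$.

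\paragraph{The bound.}
The reference instance uses $\F_0$ in place of $\F_O$, and $G_0+\Gamma$ as its objective. The latter depends only on $|U|$ and $r(S)$. For a fixed set, each of $d_x$ and $d_y$ is an average of $\ell$ independent variables in $[-1,1]$ with mean zero. Thus $\Delta\leq\Delta_0$, and hence $G=G_0$, with probability $1-e^{-\Omega(\ell)}$.

Each fixed query therefore has the same answer in both instances, except with probability $e^{-\Omega(\ell)}$. For a small enough constant $c>0$, an algorithm with $2^{cn}$ queries returns, with probability $1-o(1)$, an infeasible set or a set with $S\in\F_0$ and $G=G_0$. In the latter case, $\bar y\leq\kappa+2\eta$ by Lemma~\ref{lem:facts}. By the inequality of arithmetic and geometric means,
\[
G_0=\frac2\beta\cdot(\beta-\beta\bar x)(\bar y+\beta\bar x)\leq\frac{(\bar y+\beta)^2}{2\beta}\enspace.
\]
As $\kappa\to\frac1{2\alpha+1}$ and $\eta,\xi\to0$, the resulting bound on the approximation factor tends to
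\[
\frac{\big(\frac1{2\alpha+1}+\beta\big)^2}{2\beta(1+\beta)}=\frac{4\alpha}{(2\alpha+1)^2}\enspace.
\]
This completes the proof.\qed

\section{Conclusion}

For every $\alpha>1$, an $\alpha$-conic neighborhood guarantees the factor $1/(\alpha+1)$ for monotone submodular maximization and nothing more, even together with exact linear optimization. The same holds for the factor $1/2$ when an algorithm accesses a $0/1$-polytope through its edges. Better algorithms for particular constraints must rely on additional structure.

Two questions remain open. First, Theorem~\ref{thm:main} needs a small slack in the conic condition, and Theorem~\ref{thm:polyhedral} does not bound the degree of the optimal vertex. We do not know whether $1/2$ is optimal when \emph{every} vertex of $P_\F$ has polynomial degree. Second, we have no algorithm matching Theorem~\ref{thm:nonmonotone}, so the non-monotone threshold is still undetermined.

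\begin{thebibliography}{99}\small

\bibitem{AD} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

\bibitem{AL} V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

\bibitem{BZ} S.~Bruggmann and R.~Zenklusen. Submodular maximization through the lens of linear programming. \emph{Mathematics of Operations Research}, 44(4):1221--1244, 2019. arXiv:1711.11316.

\bibitem{CCPV} G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. In \emph{Proceedings of STOC}, 2012.

\bibitem{FHK} M.~Feldman, C.~Harshaw, and A.~Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In \emph{Proceedings of COLT}, 2017.

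\bibitem{FK} M.~Feldman and A.~Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

\bibitem{FNSW} M.~Feldman, J.~Naor, R.~Schwartz, and J.~Ward. Improved approximations for $k$-exchange systems. In \emph{Proceedings of ESA}, 2011.

\bibitem{FeldmanWard} M.~Feldman and J.~Ward. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473, 2026.

\bibitem{FW} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem{FNW} M.~L.~Fisher, G.~L.~Nemhauser, and L.~A.~Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45(6):1757--1767, 1999.

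\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LST} E.~Lee, O.~Svensson, and T.~Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In \emph{Proceedings of STOC}, 2025.

\bibitem{LSV} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. \emph{Mathematics of Operations Research}, 35(4):795--806, 2010.

\bibitem{NW} G.~L.~Nemhauser and L.~A.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

\bibitem{Streaming} Optimal streaming submodular maximization over matroids and knapsacks. Preprint, arXiv:2612.11684, 2026.

\bibitem{OV} S.~Oveis Gharan and J.~Vondr\'ak. Submodular maximization by simulated annealing. In \emph{Proceedings of SODA}, 2011.

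\bibitem{ST} N.~Singer and T.~Thiery. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843, 2026.

\bibitem{VV} L.~G.~Valiant and V.~V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem{Vondrak} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1):265--304, 2013.

\bibitem{Ward} J.~Ward. A $(k+3)/2$-approximation algorithm for monotone submodular $k$-set packing and general $k$-exchange systems. In \emph{Proceedings of STACS}, 2012.

\end{thebibliography}

\end{document}
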